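\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\GNEP}{GNEP}
\DeclareMathOperator{\supp}{supp}

\title{Two Multipliers Decide Local Optimality in Almost Every\\ Single Leader Multi-Follower Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local solution of the KKT reformulation of a single leader multi-follower game (SLMFG) need not solve the game locally. The known remedy is to check local optimality at every Lagrange multiplier of the followers or, under a constant rank condition, at every vertex multiplier. There may be exponentially many vertices. We prove that two of them are enough for almost every game. Fix any smooth game with convex followers, possibly with shared constraints, and vary only the linear terms of the objectives and the right-hand sides. Outside a null set of these data, the local optimality of any feasible point satisfying Slater's condition is decided by one linear system, one semidefiniteness test and linearly many linear programs. We assume neither a rank condition nor uniqueness of multipliers or equilibria. Examples show that the decision problem remains coNP-hard if any one of the three groups of data is kept fixed, or if Slater's condition is dropped. Finally, when the constraints receive linear terms as well, we obtain the same test and the exactness of the optimal value with no constraint qualification.

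\medskip
\noindent\textbf{Keywords:} Bilevel program; Single leader multi-follower game; KKT reformulation; Local solution; Genericity
\end{abstract}

\section{Introduction}

We study a game played by one leader and a set $\F$ of $n$ followers. The leader chooses $x\in\R^d$ and each follower $f$ chooses $y^f\in\R^{m_f}$. We write $y=(y^f)_{f\in\F}\in\R^m$ and $z=(x,y)\in\R^N$. The data are the criterion functions $\theta$ of the leader and $\theta^f$ of the followers, together with constraint functions $g_j$, $j\in J=\{1,\dots,p\}$. Follower $f$ is bound by the constraints in a subset $J^f\subset J$. Thus a constraint may belong to one follower, be shared by several, or bind only the leader. Throughout, all these functions are $C^\infty$ on $\R^N$, and $\theta^f$ and $g_j$, $j\in J^f$, are convex in $y^f$.

The linear terms of the criteria and the right-hand sides are displayed as a parameter $(a,b,c)\in\R^N\times\R^p\times\R^m$. We write $y\in\GNEP(x)$ if, for each $f$ and with the other variables held fixed, $y^f$ solves
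\begin{equation}\label{eq:follower}
\min_{y^f}\ \theta^f(z)-\ip{c^f}{y^f}\qquad\text{s.t.}\quad g_j(z)\le b_j\quad(\forall j\in J^f).
\end{equation}
The standard optimistic \emph{single leader multi-follower game} (SLMFG) is
\begin{equation}\label{eq:game}
\min_z\ \theta_a(z):=\theta(z)-\ip az\qquad\text{s.t.}\quad g(z)\le b,\quad y\in\GNEP(x).
\end{equation}
For $n=1$ it is a bilevel program with a convex lower level. Its \emph{KKT reformulation} is the mathematical program with complementarity constraints (MPCC)
\begin{equation}\label{eq:kkt}
\left\{\begin{aligned}
\min_{z,\lambda}\quad&\theta_a(z)\\
\text{s.t.}\quad&g(z)\le b,\\
&\nabla_{y^f}\theta^f(z)+\sum_{j\in J^f}\lambda^f_j\nabla_{y^f}g_j(z)=c^f&&(\forall f\in\F),\\
&\lambda^f_j\ge0,\quad\lambda^f_j\,(b_j-g_j(z))=0&&(\forall f\in\F,\ j\in J^f).
\end{aligned}\right.
\end{equation}
The multipliers of follower $f$ at $z$ form a polyhedron $\Lambda^f(z)$, and $\Lambda(z):=\prod_f\Lambda^f(z)$. By convexity, $z$ is feasible for \eqref{eq:game} whenever $(z,\lambda)$ is feasible for \eqref{eq:kkt}.

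We say that \emph{Slater's CQ} holds at a feasible point $\bar z$ if each follower $f$, given the other components of $\bar z$, has a feasible action at which all its constraints are strict, except possibly those for which $\nabla_{y^f}g_j$ is constant on $\R^N$. This is no restriction when the constraints are affine in $z$.

Problem \eqref{eq:kkt} can have local solutions that are not local solutions of the game. The basic result on recognizing them is due to Dempe and Dutta \cite{DD} for one follower, and to Chaipunya, Thirumulanathan and Dutta \cite{CTD} for several. See \cite{BM} for an abstract treatment.

\begin{theorem}[\cite{CTD,DD}]\label{thm:known}
Let $\bar z$ be feasible for \eqref{eq:game}. Suppose that the constraints of each follower $f$ involve only $(x,y^f)$ and can be satisfied strictly at $\bar x$. Then $\bar z$ is a local solution of \eqref{eq:game} if and only if $(\bar z,\lambda)$ is a local solution of \eqref{eq:kkt} for all $\lambda\in\Lambda(\bar z)$. If every follower satisfies the constant rank constraint qualification (CRCQ), it suffices to consider the vertices of $\Lambda(\bar z)$.
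\end{theorem}

Three difficulties remain. First, there can be $2^n$ vertices even with two constraints per follower. In fact, deciding local optimality is coNP-hard already for linear bilevel programs \cite{VSJ}. Second, the vertex test can fail without CRCQ \cite{CTD}. Third, shared constraints are not covered. Section~3 of \cite{CTD} approaches them by identifying the equilibria with the minimizers of the sum of the followers' criteria, but these sets differ in general. With criteria $(y^f-1)^2$, $f=1,2$, and the shared constraint $y^1+y^2\le1$, every $(t,1-t)$ with $0\le t\le1$ is an equilibrium, while the sum has one minimizer.

For nonlinear programs, the classical answer to worst-case hardness is the theorem of Spingarn and Rockafellar \cite{SR}: for almost all linear terms and right-hand sides, the standard second-order sufficient conditions are also necessary. Scholtes and St\"ohr \cite{SSt} proved that the linear independence condition MPCC-LICQ is generic for MPCCs. Bouza Allende and Still \cite{AS} established it for the reformulation of generic bilevel programs and analyzed their local solutions. Related results for games are in \cite{ABDL,DJS}. MPCC-LICQ helps with the check at a single multiplier. It does not make the check over all multipliers tractable, as Example~\ref{ex:licq} will show. Generic local solutions have also been studied for linear bilevel programs \cite{St} and for a scalar leader variable \cite{JS}. For general bilevel programs there are sufficient conditions \cite{MZ}, and for linear lower-level constraints there is a verification by solving branch problems \cite{NYZ}. An optimistic SLMFG can be rewritten with one follower \cite{ASS}, but the resulting programs have a special structure, so genericity statements do not transfer in this way.

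Our aim is to remove all three difficulties for almost every $(a,b,c)$. In Section~\ref{sec:main} we show that one linear system, solved at an arbitrary vertex, together with one semidefiniteness test, either rejects the point or determines the outcome of the check at \emph{every} multiplier. This yields a necessary and sufficient condition for local optimality that can be verified in polynomial time from the derivatives at the point (Theorem~\ref{thm:main}). A negative answer is witnessed by the first vertex or by one further vertex. To our knowledge, this is new also for nonlinear bilevel programs. The constraint functions are not perturbed, so their sparsity and any dependence among their gradients are retained. In Section~\ref{sec:nocq} we add linear terms to the constraints and dispense with Slater's CQ. This also gives a generic answer to the question in \cite{CTD} about weaker conditions for the transfer of global solutions.

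\section{KKT Reformulation in Generic Optimistic SLMFG}\label{sec:main}

We first define the generic parameters and show that they have full measure. We then describe all local solutions of the MPCC above a given point and deduce the test. The examples show what is lost without each hypothesis.

Let $K=\{(f,j):j\in J^f\}$, and let $K_j$ consist of the indices in $K$ with second entry $j$. Put $\varphi=(\nabla_{y^f}\theta^f)_{f\in\F}$. For $k=(f,j)$, let $G_k(z)\in\R^m$ be equal to $\nabla_{y^f}g_j(z)$ in block $f$ and zero elsewhere. Write $G$ for the matrix with these columns, and $G_I$ for its submatrix with columns in $I$. Then \eqref{eq:kkt} reads
\begin{equation}\label{eq:abs}
\left\{\begin{aligned}
\min_{z,\lambda}\quad&\theta_a(z)\\
\text{s.t.}\quad&\varphi(z)+G(z)\lambda=c,\quad\lambda\ge0,\quad g(z)\le b,\\
&\lambda_k\,(b_j-g_j(z))=0\qquad(\forall j\in J,\ k\in K_j).
\end{aligned}\right.
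\end{equation}
For use in Section~\ref{sec:nocq}, everything up to and including Theorem~\ref{thm:all} is proved for any problem of the form \eqref{eq:abs}. That is, $\varphi$ and $G$ are arbitrary smooth maps, the disjoint sets $K_j$ need not cover $K$, the vector $c$ ranges over an open set $C\subset\R^m$, and $g=g(z,c)$ may depend smoothly on $c$. We omit this last argument when $c$ is fixed.

A feasible point $(\bar z,\bar\lambda)$ of \eqref{eq:abs} is called a \emph{pair}. We attach to it the sets
\[
A=\{j:g_j(\bar z)=b_j\},\qquad K_A=K\setminus\bigcup_{j\notin A}K_j,\qquad I=\supp\bar\lambda\subset K_A,
\]
and, for $\mu\in\R^I$, $\alpha\in\R^m$ and $w\in\R^A$, the functions
\begin{gather*}
h(z,\mu)=\big(\varphi(z)+G_I(z)\mu-c,\ g_A(z)-b_A\big),\\
L(z,\mu)=\theta_a(z)+\ip{(\alpha,w)}{h(z,\mu)},\qquad\beta_k(z)=\ip\alpha{G_k(z)}\quad(k\in K).
\end{gather*}
The derivatives $Dh$, $\nabla L$ and $\nabla^2L$ are taken in $(z,\mu)$ at $(\bar z,\bar\lambda_I)$. The pair is \emph{regular} if $Dh$ is surjective. For private constraints this is MPCC-LICQ; a shared constraint is counted only once in $h$. The pair is \emph{critical} if the linear system
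\begin{equation}\label{eq:crit}
\nabla\theta_a(\bar z)+D\varphi(\bar z)^\top\alpha+\sum_{k\in I}\bar\lambda_k\nabla\beta_k(\bar z)+Dg_A(\bar z)^\top w=0,\qquad G_I(\bar z)^\top\alpha=0,
\end{equation}
which says $\nabla L=0$, has a solution $(\alpha,w)$. At a regular critical pair this solution is unique, and $L$ and $\beta_k$ always refer to it.

We speak of a \emph{vertex pair} if $\bar\lambda$ is a vertex of $\Lambda(\bar z)$, that is, if the columns of $G_I(\bar z)$ are independent. On the open set $U_I$ where the columns of $G_I$ are independent, orthogonal projection defines smooth maps $\gamma_k$ and $\rho_k$ by
\begin{equation}\label{eq:proj}
G_k(z)=G_I(z)\gamma_k(z)+\rho_k(z),\qquad G_I(z)^\top\rho_k(z)=0.
\end{equation}
If $I=\emptyset$, then $\rho_k=G_k$. At a vertex pair we split $K_A$ into
\[
P=\{k\in K_A:\rho_k(\bar z)=0\}\supset I\qquad\text{and}\qquad E=K_A\setminus P.
\]

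\begin{definition}\label{def:generic}
A regular critical vertex pair is \emph{nondegenerate} if
\begin{enumerate}[label=(N\arabic*),leftmargin=*,itemsep=1pt]
\item $w_j\ne0$ for all $j\in A$, and $\beta_k(\bar z)\ne0$ for all $k\in E$;
\item the restriction of the bilinear form $\nabla^2L$ to $\ker Dh$ is nondegenerate;
\item $D\rho_k(\bar z)=0$ and $D^2\rho_k(\bar z)=0$ for all $k\in P$.
\end{enumerate}
The parameter $(a,b,c)$ is \emph{generic} if every pair is regular and every critical vertex pair is nondegenerate.
\end{definition}

Condition (N3) is what links different multipliers. Although we do not perturb $G$, we can keep the critical vertex pairs away from any prescribed null set of points $z$. The uses of Sard's theorem in the next proof follow \cite{SSt,SR}.

\begin{theorem}\label{thm:generic}
Almost every $(a,b,c)\in\R^N\times\R^p\times C$ is generic.
\end{theorem}

\begin{proof}
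There are finitely many choices of $(A,I)$, so we fix one and consider the pairs with these index sets. It suffices to exclude a null set of values of $(a,b_A,c)$. Write $\hat c=\hat c(z,\mu)=\varphi(z)+G_I(z)\mu$, and restrict $(z,\mu)$ to the open set where $\hat c\in C$.

The map $\Psi(z,\mu)=(\hat c,g_A(z,\hat c))$ takes the value $(c,b_A)$ at $(\bar z,\bar\lambda_I)$, and there
\[
D\Psi=\begin{pmatrix}\mathrm{Id}&0\\ D_cg_A&\mathrm{Id}\end{pmatrix}Dh.
\]
By Sard's theorem, all the pairs under consideration are regular for almost every $(c,b_A)$.

Next, let
\[
M=\{(z,\mu,\alpha,w):z\in U_I,\ \hat c(z,\mu)\in C,\ G_I(z)^\top\alpha=0\}.
\]
This is a manifold of dimension $N+|A|+m$. Local coordinates are given by $z,\mu,w$ and the coordinates of $\alpha$ in a smooth basis of $\ker G_I(z)^\top$. Define $\Theta:M\to\R^N\times\R^A\times\R^m$ by
\[
\Theta(z,\mu,\alpha,w)=\big(\nabla\theta(z)+(D_z\hat c)^\top\alpha+D_zg_A(z,\hat c)^\top w,\ \ g_A(z,\hat c),\ \ \hat c\big),
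\]
where $D_zg_A$ is the derivative in the first argument. A critical vertex pair for $(a,b,c)$ gives a point $(\bar z,\bar\lambda_I,\alpha,w)\in M$ at which $\Theta=(a,b_A,c)$. The source and target of $\Theta$ have the same dimension, so $\Theta$ maps null sets to null sets. For (N1) and (N3) it is therefore enough to show that they fail only on null subsets of $M$.

The sets $\{w_j=0\}$ are null. If $\rho_k(z)\ne0$, the equation $\ip\alpha{G_k(z)}=0$ defines a proper subspace of $\ker G_I(z)^\top$. Hence $\{\rho_k(z)\ne0,\ \ip\alpha{G_k(z)}=0\}$ is null by Fubini's theorem. This settles (N1).

For any smooth scalar function $r$, the set $\{r=0,\ \nabla r\ne0\}$ is a hypersurface and so is null. Applying this to the components of $\rho_k$ and to their first partial derivatives, we find that
\[
B_k=\{z\in U_I:\rho_k(z)=0,\ (D\rho_k(z),D^2\rho_k(z))\ne0\}
\]
is null in $\R^N$. Then $\{z\in B_k\}$ is null in $M$, which settles (N3).

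Finally, suppose that (N2) fails. Then there are $0\ne u\in\ker Dh$ and $v=(\dot\alpha,\dot w)$ with
\[
\nabla^2L\,u+Dh^\top v=0.
\]
The $\mu$-component of this equation says that $(u,v)$ is tangent to $M$. Since $Dh\,u=0$, the derivatives of $\hat c$ and $g_A(z,\hat c)$ along $(u,v)$ vanish. The $z$-component then says that the derivative of the first component of $\Theta$ vanishes too. Thus $D\Theta$ is singular, and $(a,b_A,c)$ is a critical value of $\Theta$. These values form a null set by Sard's theorem.
\end{proof}

We say that $\lambda$ \emph{releases} the constraint $j\in A$ if $\lambda_k=0$ for all $k\in K_j$. A shared constraint is thus released only when all its followers give it a zero multiplier, while a constraint of the leader alone is always released. A regular pair is a \emph{candidate} if it is critical, $\beta_k(\bar z)\ge0$ for all $k\in K_A$, and $\nabla^2L$ is positive semidefinite on $\ker Dh$.

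The next lemma is the usual necessary condition under MPCC-LICQ \cite{SSc}. We include the proof because of the shared constraints.

\begin{lemma}\label{lem:nec}
If a regular pair $(\bar z,\bar\lambda)$ is a local solution of \eqref{eq:abs}, then it is a candidate, and $w_j\ge0$ for every $j$ released by $\bar\lambda$.
\end{lemma}

\begin{proof}
Near $(\bar z,\bar\lambda_I)$, the points of the manifold $\{h=0\}$ are feasible for \eqref{eq:abs} once $\mu$ is extended by zeros. The classical Lagrange conditions give criticality and the semidefiniteness of $\nabla^2L$ on $\ker Dh$.

By the implicit function theorem, the system
\begin{equation}\label{eq:ift}
\varphi(z)+G_I(z)\mu+G_{K_A\setminus I}(z)\eta=c,\qquad g_A(z)+s=b_A
\end{equation}
has a solution $(z,\mu)$ that depends smoothly on small $(\eta,s)$ and equals $(\bar z,\bar\lambda_I)$ at $(0,0)$. On solutions of \eqref{eq:ift},
\[
\theta_a(z)=L(z,\mu)+\sum_{k\in K_A\setminus I}\beta_k(z)\eta_k+\ip ws.
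\]
Let $t\ge0$ be small and let $e_k,e_j$ denote unit vectors. The choice $(\eta,s)=(te_k,0)$ gives feasible points of \eqref{eq:abs}. So does $(\eta,s)=(0,te_j)$ if $\bar\lambda$ releases $j$. Since $\nabla L=0$, the derivatives of $\theta_a$ along these curves at $t=0$ are $\beta_k(\bar z)$ and $w_j$, which must be nonnegative. For $k\in I$ we have $\beta_k(\bar z)=0$ by \eqref{eq:crit}.
\end{proof}

We now show that the vector $w$ computed at one vertex governs all of $\Lambda(\bar z)$.

\begin{theorem}\label{thm:all}
Let the vertex pair $(\bar z,\bar\lambda)$ be a nondegenerate candidate, and let $\lambda\in\Lambda(\bar z)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=1pt]
\item If $\lambda$ releases some $j$ with $w_j<0$ and $(\bar z,\lambda)$ is regular, then $(\bar z,\lambda)$ is not a local solution of \eqref{eq:abs}.
\item If $\lambda$ releases no $j$ with $w_j<0$, then every sequence of pairs $(z^\nu,\lambda^\nu)\to(\bar z,\lambda)$ with $z^\nu\ne\bar z$ satisfies
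\[
\liminf_{\nu\to\infty}\frac{\theta_a(z^\nu)-\theta_a(\bar z)}{\|z^\nu-\bar z\|^2}>0.
\]
In particular, $(\bar z,\lambda)$ is a local solution of \eqref{eq:abs}.
\end{enumerate}
\end{theorem}

\begin{proof}
All notation refers to $(\bar z,\bar\lambda)$. By \eqref{eq:crit} and \eqref{eq:proj}, $\beta_k(\bar z)=0$ for $k\in P$. By (N1) and the definition of a candidate, $\beta_k(\bar z)>0$ for $k\in E$. Taking the inner product of $G(\bar z)\lambda=G(\bar z)\bar\lambda$ with $\alpha$ gives $\sum_{k\in E}\beta_k(\bar z)\lambda_k=0$. Together with the independence of the columns of $G_I(\bar z)$, this yields
\begin{equation}\label{eq:reduce}
\lambda_E=0,\qquad\sum_{k\in P}\lambda_k\gamma_k(\bar z)=\bar\lambda_I.
\end{equation}

(i) By \eqref{eq:proj}, $\beta_k=\sum_{i\in I}\gamma_{k,i}\beta_i+\ip\alpha{\rho_k}$ near $\bar z$. Since $\beta_i(\bar z)=0$ for $i\in I$, condition (N3) gives
\[
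\nabla\beta_k(\bar z)=\sum_{i\in I}\gamma_{k,i}(\bar z)\nabla\beta_i(\bar z)\qquad(\forall k\in P).
\]
By \eqref{eq:reduce}, it follows that $\sum_k\lambda_k\nabla\beta_k(\bar z)=\sum_{i\in I}\bar\lambda_i\nabla\beta_i(\bar z)$. Moreover, $\beta_k(\bar z)=0$ on $\supp\lambda\subset P$. Hence the same $(\alpha,w)$ solves the system \eqref{eq:crit} of the pair $(\bar z,\lambda)$. By regularity it is the only solution, and Lemma~\ref{lem:nec} gives the claim.

(ii) Put $t_\nu=\|z^\nu-\bar z\|$. If the claim fails, then along a subsequence
\begin{equation}\label{eq:fail}
\theta_a(z^\nu)-\theta_a(\bar z)\le o(t_\nu^2).
\end{equation}
For large $\nu$ the constraints outside $A$ are inactive at $z^\nu$, so $\supp\lambda^\nu\subset K_A$. Define
\[
s^\nu=b_A-g_A(z^\nu)\ge0,\qquad\mu^\nu=\sum_{k\in P}\lambda^\nu_k\gamma_k(z^\nu),\qquad u^\nu=(z^\nu-\bar z,\ \mu^\nu-\bar\lambda_I),
\]
and $\tau_\nu=\|u^\nu\|\ge t_\nu$. Even though $\lambda$ may be far from $\bar\lambda$, relation \eqref{eq:reduce} shows that $\tau_\nu\to0$.

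By (N3), $\rho_k(z^\nu)=o(t_\nu^2)$ for $k\in P$. As $\lambda^\nu$ is bounded, feasibility and \eqref{eq:proj} give
\begin{equation}\label{eq:h}
h(z^\nu,\mu^\nu)=\big(-G_E(z^\nu)\lambda^\nu_E+o(t_\nu^2),\ -s^\nu\big).
\end{equation}
We insert this in the definition of $L$ and expand $L$ to second order. Since $\nabla L=0$,
\begin{equation}\label{eq:expand}
\theta_a(z^\nu)-\theta_a(\bar z)=\tfrac12\nabla^2L[u^\nu,u^\nu]+\sum_{k\in E}\beta_k(z^\nu)\lambda_k^\nu+\sum_{j\in A}w_js_j^\nu+o(\tau_\nu^2).
\end{equation}
If $\lambda$ does not release $j$, then $\lambda^\nu_k>0$ for some $k\in K_j$ and all large $\nu$, so $s^\nu_j=0$. If $\lambda$ releases $j$, then $w_j>0$ by the hypothesis and (N1). Also, $\beta_k(z^\nu)\to\beta_k(\bar z)>0$ for $k\in E$. Both sums in \eqref{eq:expand} are therefore nonnegative, and comparison with \eqref{eq:fail} gives
\[
\lambda^\nu_E=O(\tau_\nu^2),\qquad s^\nu=O(\tau_\nu^2),\qquad\nabla^2L[u^\nu,u^\nu]\le o(\tau_\nu^2).
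\]
Let $u$ be a cluster point of the unit vectors $u^\nu/\tau_\nu$. Dividing \eqref{eq:h} by $\tau_\nu$ shows that $Dh\,u=0$, and the last inequality shows that $\nabla^2L[u,u]\le0$. But $\nabla^2L$ is positive semidefinite and nondegenerate on $\ker Dh$, hence positive definite there. This is a contradiction.
\end{proof}

The following example shows that (N3) cannot be omitted. Without it, the check over all multipliers is coNP-hard even when MPCC-LICQ holds at each of them.

\begin{example}\label{ex:licq}
Take a graph on $\{1,\dots,n\}$ with edge set $\mathcal E$ and adjacency matrix $Q$, and an integer $\kappa$. The leader chooses $t\ge0$ and $s\in\R^n$. Follower $i$ solves
\[
\min_{u_i,r_i,v_i}\ v_i+\tfrac12(u_i^2+r_i^2)\qquad\text{s.t.}\quad\pm\big(tu_i+(Qu)_ir_i+s_i\big)\le v_i.
\]
The constraints are affine in its own variables because $Q_{ii}=0$, and Slater's CQ holds. Its two multipliers sum to one. If $\xi_i\in[-1,1]$ is their difference, the other stationarity equations are $u_i+\xi_it=0$ and $r_i+\xi_i(Qu)_i=0$. Let the leader minimize
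\[
\theta=(4\kappa-2-2|\mathcal E|)\,t+\sum_i(r_i+v_i).
\]
At every pair we have $v\ge0$ and
\[
\theta=t\,\omega(\xi)+\sum_iv_i,\qquad\omega(\xi):=4\kappa-2-2|\mathcal E|+\xi^\top Q\xi.
\]
Every $t\ge0$ and $\xi\in[-1,1]^n$ occurs with $v=0$, by taking $s_i=-tu_i-(Qu)_ir_i$. The function $\omega$ is affine in each variable, and at $\xi\in\{\pm1\}^n$ it equals $4(\kappa-\mathrm{cut}(\xi))-2$. So $z=0$ is a local solution of the game if and only if every cut has fewer than $\kappa$ edges.

At $z=0$ the rows of $Dh$ are, up to sign, $dt$, $du_i+\xi_i\,dt$, $dr_i+\xi_i(Q\,du)_i$, $\pm ds_i-dv_i$ and the differentials of the sums of each follower's multipliers. Hence all pairs above $0$ are regular. The vertex pairs are candidates with $\ker Dh=\{0\}$ and $E=\emptyset$. Their vector $w$ equals $1/2$ on the followers' constraints and $\omega(\xi)\ne0$ on $-t\le0$. Only (N3) fails.
\end{example}

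To return to the game, we need a standard consequence of Slater's CQ.

\begin{lemma}\label{lem:slater}
Let Slater's CQ hold at a feasible point $\bar z$ of \eqref{eq:game}, and let $z^\nu\to\bar z$ be feasible points. Along a subsequence, there are $\lambda^\nu\in\Lambda(z^\nu)$ converging to an element of $\Lambda(\bar z)$. In particular, $\Lambda(\bar z)$ is nonempty and has a vertex.
\end{lemma}

\begin{proof}
Fix $f$, and let $J'\subset J^f$ index the constraints with constant gradient in $y^f$. The Fritz John conditions relative to the polyhedron defined by $J'$ give numbers $\eta_0^\nu\ge0$ and $\eta^\nu_j\ge0$, the latter vanishing on inactive constraints, such that
\[
\eta^\nu_0\big(\nabla_{y^f}\theta^f(z^\nu)-c^f\big)+\sum_{j\in J^f}\eta^\nu_j\nabla_{y^f}g_j(z^\nu)=0,\qquad\eta_0^\nu+\sum_{j\in J^f\setminus J'}\eta^\nu_j=1.
\]
By Carath\'eodory's theorem, we may assume that the gradients with $j\in J'$ and $\eta_j^\nu>0$ are independent. They come from a fixed finite family, so $\eta^\nu$ is bounded. Let $\eta$ be the limit of a subsequence.

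Suppose $\eta_0=0$. With the other variables fixed as in $\bar z$, the convex function $\sum_j\eta_j(g_j-b_j)$ of $y^f$ has zero value and zero gradient at $\bar y^f$. It is therefore nonnegative, although it is negative at the Slater point. Hence $\eta_0>0$, and the quotients $\eta_j^\nu/\eta_0^\nu$ are convergent multipliers. We repeat this for each follower. The last assertion follows by taking $z^\nu=\bar z$, since $\Lambda(\bar z)$ lies in the nonnegative orthant.
\end{proof}

Call a nonempty set of vertices of $\Lambda(\bar z)$ a \emph{covering set} if every constraint that is released by some multiplier is released by one of its members. The multipliers that release a given constraint form a face of $\Lambda(\bar z)$, so there is a covering set with at most $\max\{1,|A|\}$ elements. If no constraint is shared, the followers' vertices can be chosen in parallel. Then $\max\{1,\max_f|J^f|\}$ elements suffice, however many followers there are.

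Here is our main result.

\begin{theorem}\label{thm:main}
The following holds for every generic $(a,b,c)$, and hence for almost every $(a,b,c)$. Let $\bar z$ be any feasible point of the SLMFG \eqref{eq:game} at which Slater's CQ holds. Let $\bar\lambda$ be any vertex of $\Lambda(\bar z)$ and $\mathcal V$ any covering set. Then the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=1pt]
\item $\bar z$ is a local solution of \eqref{eq:game}.
\item For some $\varepsilon>0$, $\theta_a(z)\ge\theta_a(\bar z)+\varepsilon\|z-\bar z\|^2$ at all feasible points $z$ of \eqref{eq:game} near $\bar z$.
\item $(\bar z,\bar\lambda)$ is a candidate, and
\begin{equation}\label{eq:test}
\sum_{f:\,j\in J^f}\ \min\{\lambda^f_j:\lambda^f\in\Lambda^f(\bar z)\}>0\qquad\text{for every $j\in A$ with $w_j<0$.}
\end{equation}
\item $(\bar z,\lambda)$ is a local solution of the MPCC \eqref{eq:kkt} for every $\lambda\in\mathcal V$.
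\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Lambda(\bar z)$ is a product, the sum in \eqref{eq:test} is zero exactly when some multiplier releases $j$. This includes the empty sum for a constraint of the leader.

Clearly (ii) implies (i). If (i) holds, then $(\bar z,\lambda)$ is a local solution of \eqref{eq:kkt} for every $\lambda\in\Lambda(\bar z)$, because pairs project to feasible points of the game. This gives (iv). It also gives (iii), by Lemma~\ref{lem:nec} and Theorem~\ref{thm:all}(i).

Assume (iii) and suppose that (ii) fails. Then there are feasible points $z^\nu\to\bar z$, $z^\nu\ne\bar z$, with $\theta_a(z^\nu)-\theta_a(\bar z)<\|z^\nu-\bar z\|^2/\nu$. By Lemma~\ref{lem:slater}, a subsequence lifts to pairs converging to some $(\bar z,\lambda)$. By \eqref{eq:test}, $\lambda$ releases no $j$ with $w_j<0$. This contradicts Theorem~\ref{thm:all}(ii).

Finally, assume (iv) and take $\lambda'\in\mathcal V$. By Lemma~\ref{lem:nec}, $(\bar z,\lambda')$ is a candidate. Let $w'$ be its vector from \eqref{eq:crit}. By Theorem~\ref{thm:all}(i), no member of $\mathcal V$ releases a constraint with $w'_j<0$, and so no multiplier does. Thus (iii) holds with $\lambda'$ in place of $\bar\lambda$, and (ii) follows.
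\end{proof}

Condition (iii) is verified in three steps.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Compute a vertex $\bar\lambda$ of $\Lambda(\bar z)$.
\item Solve \eqref{eq:crit}. If $(\bar z,\bar\lambda)$ is not a candidate, answer \emph{no} and return $\bar\lambda$.
\item Solve the linear programs in \eqref{eq:test}. If all the sums are positive, answer \emph{yes}. Otherwise choose $j$ with zero sum, replace each $\bar\lambda^f$ with $j\in J^f$ by a minimizing vertex, answer \emph{no} and return the resulting vertex.
\end{enumerate}
The returned vertex is one at which $\bar z$ fails the local check for \eqref{eq:kkt}, so a local method can be restarted there. In this sense two multipliers decide. The procedure uses at most $n+|K|$ linear programs, each involving a single follower. Its input consists of the values and first two derivatives of $\theta_a,\varphi-c,G$ and $g-b$ at $\bar z$, and it runs in polynomial time when these are rational. It requires exact input, as it involves active sets and ranks.

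One need not know in advance that the parameter is generic. Lemma~\ref{lem:nec} and Theorem~\ref{thm:all} use only the regularity of the two vertex pairs and, if the first is a candidate, its nondegeneracy. These properties can be checked from the same input by linear algebra. With these checks added, the procedure either answers correctly or reports a degeneracy, for \emph{every} parameter. The latter happens only on a null set of parameters.

For polynomial data, a generic parameter can be drawn with polynomially many random bits.

\begin{corollary}\label{cor:bits}
There is a polynomial $\pi$ with the following property. Let the data be polynomials with rational coefficients, of total encoding length $S$, with dimensions and degrees written in unary. Let $0<\delta<1$. If the coordinates of $(a,b,c)$ are drawn independently and uniformly from a finite set of at least $2^{\pi(S)}/\delta$ numbers, then $(a,b,c)$ is generic with probability at least $1-\delta$.

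If the criteria are quadratic, the constraints are affine and $(a,b,c)$ is rational and generic, then every local solution of \eqref{eq:game} is rational of polynomial size, and the local optimality of any rational point can be decided in polynomial time.
\end{corollary}

\begin{proof}
The nongeneric parameters form the projection of a semialgebraic set in the variables $(a,b,c,z,\lambda,\alpha,w)$. This set is described by the signs of the following polynomials, for all $A$ and $I$: the constraints of \eqref{eq:abs}, the equations \eqref{eq:crit}, $w_j$ and $\beta_k$, the minors of $G$ and $Dh$, the determinant of $\nabla^2L$ bordered by $Dh$, and the components of $\det(G_I^\top G_I)\rho_k$ with their derivatives up to order two. These are $2^{S^{O(1)}}$ polynomials of degree $S^{O(1)}$ in $S^{O(1)}$ variables.

By quantifier elimination with one block of quantifiers \cite[Chapter~14]{BPR}, the projection is described by the signs of $2^{S^{O(1)}}$ polynomials of degree $2^{S^{O(1)}}$. It has empty interior by Theorem~\ref{thm:generic}, so it lies in the zero set of the product of those polynomials that are not identically zero. This product has degree at most $2^{\pi(S)}$ for a suitable $\pi$. A nonzero polynomial of degree $\Delta$ vanishes on at most a fraction $\Delta/R$ of a grid with $R$ values per coordinate \cite{Sch}. This proves the first claim.

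In the quadratic case with affine constraints, Slater's CQ holds at all feasible points, and feasibility is decided by linear programming. The equations $h=0$ and $\nabla L=0$ are linear in $(z,\mu,\alpha,w)$. At a local solution with a vertex multiplier their matrix is nonsingular, by regularity and (N2). The second claim follows from Cramer's rule and Theorem~\ref{thm:main}.
\end{proof}

Perturbation alone does not remove the spurious local solutions. In the next example they persist on an open set of parameters, and a single one of $2^n$ vertices reveals them. So condition \eqref{eq:test} cannot be dropped or replaced by sampling a few vertices.

\begin{example}
The leader chooses $x\in\R^{n+1}$. Follower $f\in\{1,\dots,n\}$ minimizes $-y^f$ subject to its own constraint $s_f:=x_f-y^f\ge0$ and the shared constraint $s_{n+1}:=x_{n+1}-\sum_fy^f\ge0$. In the coordinates $(s,y)$, the feasible points of the game are those with $s\ge0$ and either $s_{n+1}=0$ or $s_1=\dots=s_n=0$. Let
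\[
\theta=s_1+\dots+s_n-s_{n+1}+\tfrac12\|y\|^2.
\]
The origin is not a local solution, since $s_{n+1}$ can be increased. The set $\Lambda(0)$ is an $n$-dimensional cube. If any follower has a positive multiplier for the shared constraint, then $s_{n+1}=0$ at all nearby pairs. Hence $(0,\lambda)$ is a local solution of the MPCC for every $\lambda\in\Lambda(0)$ except one vertex. Here $w=(1,\dots,1,-1)$, and Step~3 returns that vertex.

A small parameter $(a,b,c)$ only shifts the slacks and the minimizing $y$, changes $w$ slightly and rescales the cube. The situation therefore persists.
\end{example}

The last two examples show that a polynomial test needs each of $a$, $b$ and $c$, as well as Slater's CQ. We use quartic forms, as in \cite{MK}. For a graph with adjacency matrix $Q$ and an integer $\kappa\ge1$, put
\[
q(x)=(\kappa-\tfrac12)\Big(\sum_ix_i^4+\sum_{i,j}Q_{ij}x_i^2x_j^2\Big)-\|x\|^4.
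\]
By the Motzkin--Straus theorem \cite{MS}, the minimum of the large bracket on the unit sphere is the reciprocal of the independence number. So $q$ is positive definite if the graph has no independent set of size $\kappa$, and takes a negative value otherwise.

\begin{example}
In each of the following games one group of parameters is fixed at zero and Slater's CQ holds. Local optimality encodes a coNP-hard question for all values of the other two groups with $\|a\|_1<1/2$ and $\|c\|_\infty<1$.
\begin{itemize}[label=$\circ$,leftmargin=*,itemsep=2pt]
\item Let $a=0$. The leader minimizes $q(x)$, and one unconstrained follower has criterion $y^2/2$. The point $(0,c)$ is a local solution exactly when $q$ is positive definite.

\item Let $c=0$. The leader has criterion $y$, and one unconstrained follower has the strictly convex criterion $y^6/6-yq(x)$. Then $y=q(x)^{1/5}$. This function is positively homogeneous of degree $4/5$, so it dominates the linear terms in $x$ near the origin along every direction where $q\ne0$, and uniformly so if $q$ is positive definite. The origin is a local solution exactly when $q$ is positive definite.

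\item Let $b=0$. The leader chooses $(t,x)$ subject to $\pm x_i\le t$. For each edge $e=\{i,j\}$ of a graph, a follower has criterion $y^e$ and constraints $\pm(x_i-x_j)\le y^e$, so that $y^e=|x_i-x_j|$. Let $\theta=(2\kappa-1)t-\sum_ey^e$. For fixed $t>0$ the minimum of $\theta$ is $(2\kappa-1-2\,\mathrm{maxcut})\,t$, which is at least $t$ or at most $-t$. Since $\|z\|_\infty\le2t$, we have $|\ip az|<t$. The origin is a local solution exactly when $\mathrm{maxcut}<\kappa$.
\end{itemize}
\end{example}

\begin{example}\label{ex:slater}
The leader chooses $(x,x_0)$ and has criterion $y$. One follower has criterion $-y$ and the convex constraint $y^6/6-yq(x)-x_0\le b$. For $|c|<1$ it chooses the right endpoint of its feasible interval. The feasible set of the game is thus
\[
\{(x,x_0,y):y^5\ge q(x),\ x_0=y^6/6-yq(x)-b\}.
\]
Slater's CQ fails at $\bar z=(0,-b,0)$. At feasible points near $\bar z$,
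\[
\theta_a(z)-\theta_a(\bar z)=(1-a_y+o(1))\,y-\ip{a_x}x.
\]
So for all $b$, all $|c|<1$ and all $\|a\|<1$, the point $\bar z$ is a local solution exactly when $q$ is positive definite.
\end{example}

\section{Multiple followers without constraint qualifications}\label{sec:nocq}

Slater's CQ can fail when the leader shrinks a follower's feasible set to a point. With a nonlinear shared constraint, the other followers can have the same effect. Example~\ref{ex:slater} shows that such points require a perturbation of the constraint gradients. We show that it is enough to give the constraints of each follower the same linear term as its criterion.

By the \emph{tilted game} we mean \eqref{eq:follower}--\eqref{eq:game} with each $g_j$ replaced by
\[
\tilde g_j(z,c)=g_j(z)-\sum_{f:\,j\in J^f}\ip{c^f}{y^f}.
\]
This preserves convexity, and private constraints remain private. The normalized Fritz John conditions of follower $f$ in the tilted game are
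\begin{equation}\label{eq:fj}
\begin{gathered}
\lambda_0^f\nabla_{y^f}\theta^f(z)+\sum_{j\in J^f}\lambda_j^f\nabla_{y^f}g_j(z)=c^f,\qquad\lambda_0^f+\sum_{j\in J^f}\lambda_j^f=1,\\
\lambda^f\ge0,\qquad\lambda_j^f\,(b_j-\tilde g_j(z,c))=0\quad(\forall j\in J^f).
\end{gathered}
\end{equation}
The \emph{Fritz John reformulation} minimizes $\theta_a$ subject to $\tilde g(z,c)\le b$ and \eqref{eq:fj} for all $f$. It has the form \eqref{eq:abs} with $\varphi=0$. The columns in block $f$ are $(\nabla_{y^f}\theta^f,1)$ and $(\nabla_{y^f}g_j,1)$, and the right-hand side is $(c^f,1)$. The new indices $(f,0)$ belong to no $K_j$.

\begin{theorem}\label{thm:nocq}
For almost every $(a,b,c)$, the tilted game has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=1pt]
\item The feasible points at which all followers have KKT multipliers are dense in its feasible set. Consequently, the game and its KKT reformulation have the same optimal value, and every global solution of the latter projects to a global solution of the former.
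\item The equivalences of Theorem~\ref{thm:main} hold at every feasible point, with the Fritz John multipliers and reformulation in place of the KKT ones.
\end{enumerate}
\end{theorem}

\begin{proof}
We first let the right-hand side of block $f$ be $\tau^f(c^f,1)$ with $\tau^f>0$. These right-hand sides fill an open set $C$ on which $(c,\tau)$ are smooth coordinates. In particular, $\tilde g$ depends smoothly on the right-hand side. By Theorem~\ref{thm:generic}, almost every $(a,b,c,\tau)$ is generic.

The system for a given $\tau$ becomes the system for $\tau=(1,\dots,1)$ if we divide the equations of block $f$ by $\tau^f$ and use $\lambda^f/\tau^f$ as the variable. This preserves vertices, regularity and criticality. It leaves $w$ and $\rho_k$ unchanged, multiplies each $\beta_k$ by a positive number and changes $\nabla^2L$ by a congruence. So genericity does not depend on $\tau$. By Fubini's theorem, almost every $(a,b,c)$ is generic for the Fritz John reformulation. Fix such a parameter.

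Let $S$ be the feasible set of the tilted game. Let $S_{\rm KKT}$ and $S_{\rm FJ}$ be the projections to $\R^N$ of the feasible sets of the two reformulations. We claim that
\begin{equation}\label{eq:dense}
S_{\rm KKT}\subset S\subset S_{\rm FJ}\subset\overline{S_{\rm KKT}}.
\end{equation}
The first inclusion follows from convexity, and the second from the Fritz John theorem. For the third, take a pair $(\bar z,\bar\lambda)$ of the Fritz John reformulation. It is regular, so we can solve \eqref{eq:ift} with $s=0$, with $\eta_k=t$ for the indices $k=(f,0)\notin I$, and with $\eta_k=0$ otherwise. For small $t>0$ we obtain pairs in which $\lambda_0^f>0$ for all $f$. Their $z$-components lie in $S_{\rm KKT}$ and tend to $\bar z$ as $t\to0$. This proves \eqref{eq:dense}, and (i) follows by continuity of $\theta_a$.

Besides the results on \eqref{eq:abs} and the product structure of $\Lambda(\bar z)$, the proof of Theorem~\ref{thm:main} used two facts about the game. The first is that a local solution of the game is a local solution of the reformulation for every multiplier. This holds here, because a local minimizer of $\theta_a$ on $S$ is a local minimizer on $S_{\rm FJ}$ by \eqref{eq:dense}. The second is the conclusion of Lemma~\ref{lem:slater}. This holds because $S\subset S_{\rm FJ}$ and the multipliers in \eqref{eq:fj} lie in a fixed compact set. Hence (ii) follows.
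\end{proof}

Part (i) may be compared with the global results of \cite{CTD,DD}, which assume Slater's CQ at every decision of the leader. Our final example, of the type given in \cite{DD}, shows that the KKT reformulation need not attain the common optimal value, and that Fritz John multipliers are needed in part (ii).

\begin{example}
Let $x,y\in\R$, $\theta=x-y$, $\theta^f=y$ and $g=y^2-x$, with a single follower. For small $(a,b,c)$, the feasible set of the tilted game is
\[
\{(x,y):y\le c/2,\ x=y^2-cy-b\}.
\]
Along it, $\theta_a$ is strictly decreasing in $y$. The unique solution therefore has $y=c/2$. There $\nabla_y\tilde g=0$, so the follower has no KKT multiplier. This happens on an open set of parameters.

The test nevertheless recognizes the solution. For instance, at $(a,b,c)=0$ and $z=0$ the only Fritz John multiplier is $(\lambda_0,\lambda_1)=(0,1)$. The map $h=(2y\mu,\ \mu-1,\ y^2-x)$ has an invertible derivative, and \eqref{eq:crit} gives $\alpha=(\tfrac12,0)$, $w=1$ and $\beta_0(0)=\tfrac12$. The pair is a nondegenerate candidate with no negative $w_j$, so the answer is \emph{yes}.
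\end{example}

\end{document}
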